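\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\Sc}{\mathbf S}
\newcommand{\N}{\ \mathsf N}
\newcommand{\B}{\ \mathsf B}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\quo}[1]{\ulcorner #1\urcorner}
\newcommand{\ev}{\Downarrow}
\newcommand{\ns}{\mathbin{\#}}
\newcommand{\PRA}{\mathrm{PRA}}
\newcommand{\IS}{\mathrm I\Sigma_1}
\newcommand{\Con}{\mathit{Con}}
\newcommand{\Chk}{\mathit{Chk}}
\newcommand{\Tru}{\mathit{True}}
\newcommand{\Sent}{\mathit{Sent}}
\newcommand{\Tot}{\mathit{Tot}}
\newcommand{\Frag}{\mathit{Frag}}
\newcommand{\Lv}{\mathit{Lv}}
\newcommand{\LF}{\mathit{LF}}

\title{Consistency and Reflection, Rank by Rank,\\ in Reflective Grounded Arithmetic}
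\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ford showed that Reflective Grounded Arithmetic (RGA) derives the consistency of two decided classes of its own proofs. Neither class allows induction on a formula with a quantifier. This paper extends the result to a chain of decided classes that exhausts all RGA proofs, and shows that the extension is optimal.

The \emph{rank} of a proof counts how deeply its quantified inductions are nested. For every $k$, RGA proves without hypotheses that no proof of rank at most $k$ derives $0=1$. It proves uniform reflection for these proofs at each first-order arithmetic formula. It also proves, as one sentence, that all their closed conclusions are true, where a true universal carries a certificate of rank at most $k$. Rank $k+1$ suffices for these derivations, and rank $k$ does not suffice for the consistency sentence. Whenever RGA proves the consistency of a primitive-recursive class of proofs, that theorem follows in primitive recursive arithmetic (PRA) from the consistency of one rank.

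Ford's two classes lie in rank $0$ and have exactly the consistency strength of PRA. His third class, whose consistency he derived under a hypothesis, has the consistency strength of all of RGA, so the hypothesis cannot be dropped. The proofs are not mechanized, and they assume the usual arithmetization of Ford's machines.
\end{abstract}

\section{Introduction}

A consistent arithmetic of reasonable strength cannot prove that all its proofs avoid contradiction, but it may prove this of many of them. Peano arithmetic does as well as possible. Its proofs fall into an increasing chain of classes, and it proves consistency and uniform reflection for each class~\cite{KL,HP}. The usual argument is an induction on an implication between undecided statements. The question here is whether an arithmetic that cannot discharge undecided hypotheses can do equally well.

Ford's Reflective Grounded Arithmetic, RGA~\cite{F1}, is an arithmetic of this kind. Its formulas are untyped programs, which may recurse through quantifiers and may lack a value. In~\cite{F2} Ford builds a proof checker $\Chk$ and a truth predicate $\Tru$ inside RGA. He derives soundness one proof at a time, and he derives consistency outright for two decided classes: the $\forall$-free proofs and a larger fragment $\Frag$. Both admit only $\forall$-free inductions. For a third class $\Lv$, which admits quantified inductions, he derives consistency from a hypothesis $\LF$. He leaves open the strength of the three classes, whether RGA proves the consistency of PRA, and whether $\LF$ can be removed.

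\paragraph{Takeaways.}
The rank of a proof is the nesting depth of its quantified inductions, with a proviso for the substitution rule (Definition~\ref{def:rank}). It puts no bound on the formulas in the proof. Write $\vdash_k$ for derivability at rank at most $k$, and $\Con_k$ for the consistency sentence of these proofs.

\begin{enumerate}
\item[(a)] \emph{RGA verifies each rank from the next one} (Theorem~\ref{thm:main}). For every $k$ we have $\vdash_{k+1}\Con_k$. Rank $k+1$ also proves uniform reflection for rank $k$ at each first-order arithmetic formula. And it proves a single soundness sentence for the closed conclusions of rank $k$, with truth certified at rank $k$. Every proof has a rank, so these theorems leave no proof uncovered.
\item[(b)] \emph{Nothing more is possible} (Theorem~\ref{thm:opt}). We have $\nvdash_k\Con_k$. Moreover, RGA proves the consistency of a primitive-recursive class of proofs exactly when PRA derives that consistency from some $\Con_k$.
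\item[(c)] \emph{Ford's classes sit at the two ends of the chain} (Theorem~\ref{thm:strength}). Over PRA, the consistency sentences of the $\forall$-free class and of $\Frag$ are equivalent to $\Con_0$ and to $\Con(\PRA)$. That of $\Lv$ is equivalent to the full consistency sentence $\Con$. So RGA proves PRA consistent and does not prove $\Lv$ consistent.
\end{enumerate}

\paragraph{What is new.}
Ford proves consistency by an internal induction over a proof, which he calls a fold. Its motive says that true hypotheses give a true conclusion. He shows that this motive fails at an ungrounded hypothesis, even in stronger $\omega$-sound systems. The fold below uses a finite approximation to truth, governed by an ordinal clock. The approximation is decidable at every term, so the fold goes through for every proof, already in $\IS$. All the strength moves into one statement, that a certain clock stops. RGA proves that statement for the clocks of rank $k$ by nesting $k+1$ inductions. Ordinal control and finite approximation are classical tools, credited in Section~\ref{sec:related}. The work lies in making them handle explosion and substitution of equals at arbitrary untyped terms without losing a rank.

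\paragraph{Kinds of claim.}
The results in (a) are schemata in $k$: the one sentence $\forall k.\,\Con_k$ would amount to $\Con$. Statements marked $(\IS)$ are proved inside that theory. Unlike the results of~\cite{F2}, those here are not machine-checked. They concern the rules written out in \S\ref{sec:rga}, under the convention on arithmetization in \S\ref{sec:arith}. The soundness sentence uses a rank-bounded variant of $\Tru$, and Theorem~\ref{thm:true} shows that some such change is necessary.

\paragraph{Outline.}
Section~\ref{sec:bg} fixes the system. Section~\ref{sec:clock} introduces ranks and clocked truth, Section~\ref{sec:fold} runs the fold, and Section~\ref{sec:con} derives the internal theorems. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and open questions. Appendix~\ref{app:embed} constructs the derivations of arithmetic inside RGA.

\section{Background}\label{sec:bg}

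\subsection{Reflective Grounded Arithmetic}\label{sec:rga}

\paragraph{The language.}
Terms are built from variables and the constants $\bot,0,\R,\A$ by $\Sc a$, $a=b$, $\neg a$, $a\lor b$, $\lambda x.b$ and application $a\cdot b$. They are taken up to renaming of bound variables. All terms are well-formed; Ford's side conditions ensure this throughout a derivation from no hypotheses. We abbreviate $a=a$ by $a\N$, $a\lor\neg a$ by $a\B$, and $\A\cdot\lambda x.b$ by $\forall x.b$. The symbols $\neq,\wedge,\to,\exists$ are the classical abbreviations.

A \emph{sentence} is a closed term. A term is \emph{$\forall$-free} if it does not contain $\A$. The numeral $\num i$ is $\Sc^i0$, and $q[a]$ is the result of substituting $a$ for a distinguished variable $x$ in $q$. The height of the syntax tree of $t$ is $\|t\|$, so $\|\num i\|=i+1$ and $\|q\|\le\|q[a]\|\le\|q\|+\|a\|$. The \emph{head steps} are
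\[
(\lambda x.q)\cdot a\leadsto q[a],\qquad
\R\cdot g\cdot h\cdot0\leadsto g,\qquad
\R\cdot g\cdot h\cdot\num{i+1}\leadsto h\cdot\num i\cdot(\R\cdot g\cdot h\cdot\num i),
\]
and the same with further arguments appended on both sides.

\paragraph{The proof system.}
RGA has 42 rules. Twelve of them are the following. In $\forall$I and $\neg\forall$E the variable $x$ is fresh, and in ind it is not free in $\Gamma$.
\begin{gather*}
\frac{}{c,\Gamma\vdash c}\,\text{hyp}\qquad
\frac{\Gamma\vdash c}{a,\Gamma\vdash c}\,\text{wk}\qquad
\frac{\Gamma\vdash a\quad a,\Gamma\vdash c}{\Gamma\vdash c}\,\text{cut}\qquad
\frac{\Gamma\vdash c}{\Gamma[a]\vdash c[a]}\,\text{sub}\\[1ex]
\frac{\Gamma\vdash a\lor b\quad a,\Gamma\vdash c\quad b,\Gamma\vdash c}{\Gamma\vdash c}\,{\lor}\text E\qquad
\frac{\Gamma\vdash a=b\quad\Gamma\vdash q[a]}{\Gamma\vdash q[b]}\,\text{eq}\\[1ex]
\frac{x\N,\Gamma\vdash u\cdot x}{\Gamma\vdash\A\cdot u}\,\forall\text I\qquad
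\frac{\Gamma\vdash\A\cdot u\quad\Gamma\vdash a\N}{\Gamma\vdash u\cdot a}\,\forall\text E\qquad
\frac{\Gamma\vdash\neg(u\cdot a)\quad\Gamma\vdash a\N}{\Gamma\vdash\neg(\A\cdot u)}\,\neg\forall\text I\\[1ex]
\frac{\Gamma\vdash\neg(\A\cdot u)\quad x\N,\neg(u\cdot x),\Gamma\vdash c}{\Gamma\vdash c}\,\neg\forall\text E\qquad
\frac{\Gamma\vdash q[0]\quad x\N,q,\Gamma\vdash q[\Sc x]\quad\Gamma\vdash a\N}{\Gamma\vdash q[a]}\,\text{ind}\\[1ex]
\frac{\Gamma\vdash a\N\quad\Gamma\vdash h\cdot a\cdot(\R\cdot g\cdot h\cdot a)\N}
{\Gamma\vdash\R\cdot g\cdot h\cdot\Sc a=h\cdot a\cdot(\R\cdot g\cdot h\cdot a)}\,\text{Rsuc}
\end{gather*}
In ind, $q$ is the \emph{motive} and the middle premise is the \emph{step}.

The other thirty rules keep the context fixed, and we call them \emph{local}. Ford~\cite{F2} displays some of them and identifies the rest by name and by their use. We write them out, with $\Leftrightarrow$ for a pair of rules.
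\begin{itemize}
\item Numbers: $0\N$;\quad $a\N\Leftrightarrow\Sc a\N$;\quad $a\N\Rightarrow\Sc a\neq0$;\quad $\Sc a=\Sc b\Rightarrow a=b$;\quad $a\neq b\Leftrightarrow\Sc a\neq\Sc b$;\quad $\bot\N\Rightarrow c$.
\item Equality: symmetry of $=$ and of $\neq$;\quad $a\N\Leftrightarrow a=a$;\quad $a\N,\,b\N\Rightarrow(a=b)\B$;\quad $(a=b)\B\Rightarrow a\N$.
\item Connectives: $a,\neg a\Rightarrow c$;\quad $a\Leftrightarrow\neg\neg a$;\quad $a\Rightarrow a\lor b$;\quad $b\Rightarrow a\lor b$;\quad $\neg a,\neg b\Rightarrow\neg(a\lor b)$;\quad $\neg(a\lor b)\Rightarrow\neg a$;\quad $\neg(a\lor b)\Rightarrow\neg b$.
\item Truth values: $a\Leftrightarrow a=\num1$;\quad $\neg a\Leftrightarrow a=0$.
\item Conversion, for $c\leadsto c'$:\quad $c\Leftrightarrow c'$;\quad $\neg c\Rightarrow\neg c'$;\quad $c'=b\Rightarrow c=b$.
\end{itemize}
Modus ponens, discharge of a hypothesis $a$ given $a\B$, and the usual rules for $\wedge$ and $\exists$ (with witnesses typed by $\mathsf N$) are derivable without ind or sub.

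\subsection{Ford's classes}\label{sec:classes}

A proof is a list of judgments, each following from later ones by a rule. The predicate $\Chk(p,c)$ says that $p$ codes a proof of $\vdash c$. For a class $C$ of proofs, $\Con_C$ is the sentence $\forall p.\,C(p)\to\neg\Chk(p,\quo{0=\num1})$. We write $\Con_{\mathrm{qf}}$ when $C$ consists of the proofs with only $\forall$-free judgments, and $\Con$ when $C$ is unrestricted.

The other classes of~\cite{F2} constrain the rule instances that the checker finds. The \emph{critical formula} of an inference is $q$ at eq and ind, $u\cdot x$ at $\forall$E and $\neg\forall$I, and a term built from parts of the conclusion at Rsuc. The class $\Frag$ requires the following to be $\forall$-free:
\begin{enumerate}
\item[(i)] the substituted term at sub, and the swapped term $a$ at eq, $\neg\forall$I and Rsuc;
\item[(ii)] the critical formulas, and the hypotheses added by $\lor$E, $\neg\forall$E and ind.
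\end{enumerate}
The level classes $\Lv$ and $\Lv_N$ $(N\ge0)$ keep (i). They require a critical formula $u\cdot x$ to have a head step, and they test its reduct in its place. They relax (ii) to larger sets of terms. We need only that these sets contain every $\neg,\lor$-combination of $\forall$-free terms and of terms $\forall x.b$ with $b$ $\forall$-free. At a vacuous substitution the checker reports a variable as the substituted term.

Ford proves $\vdash\Con_{\mathrm{qf}}$, $\vdash\Con_{\Frag}$ and $\LF\vdash\Con_{\Lv}$. He also proves that the closed sentence $\LF$ is a theorem of OGA, the extension of RGA by the rule from $\forall x.\,(u\cdot x)\B$ to $(\A\cdot u)\B$.

\subsection{Arithmetic}\label{sec:arith}

$\PRA$ is the classical first-order theory axiomatized by the theorems of quantifier-free primitive recursive arithmetic. We use these standard facts~\cite{HP,Par}.
\begin{itemize}
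\item $\IS$ is conservative over $\PRA$ for $\Pi_2$ sentences (Parsons' theorem).
\item $\IS$ proves $\Pi_1$-induction, $\Sigma_1$-collection, and that every bounded $\Sigma_1$ set has a code.
\item $\IS$ proves Herbrand's theorem, and that $\PRA$ proves the true numeral instances of any given quantifier-free formula.
\end{itemize}

Formulas of $\PRA$ are read as RGA terms by compiling the function symbols, as Ford does for binary symbols. An explicit definition $f(\vec x)=t$ gives $\lambda\vec x.t$. A recursion $f(\vec x,0)=t_0$, $f(\vec x,\Sc j)=t_1(\vec x,j,f(\vec x,j))$ gives $\lambda\vec x\lambda y.\,\R\cdot t_0\cdot(\lambda j\lambda r.t_1)\cdot y$.

We identify Ford's checker, class scans and decider with the primitive-recursive predicates and functions that they spell out. As is customary, we take the arithmetization to be natural, in the sense that $\IS$ proves their defining clauses.

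\section{Ranks, clocks and clocked truth}\label{sec:clock}

\subsection{The rank of a proof}

A \emph{reading} of a proof chooses a justifying rule instance for each entry, and so unfolds the list into a derivation tree.

\begin{defi}\label{def:rank}
A node of a derivation is \emph{exposed} if it lies at or above the premise of a sub inference whose substituted term contains $\A$. An induction is \emph{heavy} if its motive contains $\A$ or its node is exposed, and \emph{light} otherwise. The \emph{rank} of a node is the largest number of heavy inductions that a branch starting there passes through by their step premises. The rank of a derivation is the rank of its root. The rank of a proof is the least rank of its readings.
\end{defi}

The parameters of a rule instance can be recovered from its judgments by bounded search, so rank is primitive recursive. Let $\Chk_k(p,c)$ say that $\Chk(p,c)$ holds and $p$ has rank at most $k$. Put $\Con_k\equiv\forall p.\,\neg\Chk_k(p,\quo{0=\num1})$. Every $\forall$-free proof and every proof in $\Frag$ has rank $0$.

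\subsection{Truth at rank $k$}

The following \emph{clauses} concern judgments $t\ev v$, read ``the sentence $t$ has the value $v$''. The list of arguments $\vec w$ may be empty.
\begin{center}
\begin{tabular}{lll}
$(0)$ & $0\ev0$ & \\
$(\Sc)$ & $\Sc a\ev i+1$ & from $a\ev i$\\
$(=)$ & $(a=b)\ev v$ & from $a\ev i$ and $b\ev j$, with $v=1$ if $i=j$ and $v=0$ if not\\
$(\neg)$ & $\neg a\ev1-i$ & from $a\ev i$, with $i\le1$\\
$(\lor)$ & $a\lor b\ev1$ & from $a\ev1$, or from $b\ev1$\\
 & $a\lor b\ev0$ & from $a\ev0$ and $b\ev0$\\
$(\lambda)$ & $(\lambda x.q)\cdot a\cdot\vec w\ev v$ & from $q[a]\cdot\vec w\ev v$\\
$(\R)$ & $\R\cdot g\cdot h\cdot a\cdot\vec w\ev v$ & from $a\ev0$ and $g\cdot\vec w\ev v$,\\
 & & or from $a\ev i+1$ and $h\cdot\num i\cdot(\R\cdot g\cdot h\cdot\num i)\cdot\vec w\ev v$\\
$(\A0)$ & $\A\cdot u\ev0$ & from $u\cdot\num i\ev0$ for one $i$\\
$(\A1)$ & $\A\cdot u\ev1$ & from $u\cdot\num i\ev1$ for all $i$
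\end{tabular}
\end{center}
Every term is uniquely a \emph{head}, which is not an application, applied to a list of arguments. The head determines which kind of clause can apply. The clauses other than $(\A1)$ are \emph{finitary}. The \emph{numbers} of a finitary instance are the values in it, together with the witness $i$ in $(\A0)$. The only number of an instance of $(\A1)$ is $1$.

\begin{defi}
An \emph{outline} of $t\ev v$ is a finite tree of finitary clauses with that conclusion, which may have open leaves of the form $\A\cdot u\ev1$. The $\Sigma_1$ predicate $\Tru_k(c)$ says that $c\ev1$ has an outline with $\vdash_k\A\cdot u$ at each open leaf.
\end{defi}

This is grounded truth with the certificates of true universals limited to rank $k$.

\begin{lem}[$\IS$]\label{lem:compl}
If $t\ev v$ has an outline with $\vdash_k\A\cdot u$ at each open leaf, then $\vdash_k t=\num v$.
\end{lem}
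\begin{proof}
Read each judgment $t\ev v$ as $t=\num v$. At an open leaf the truth-value rule gives $\A\cdot u=\num1$. Each finitary clause becomes a rule derivable without ind or sub, as follows. The number rules give all true equations and disequations between numerals; with eq and the truth-value rules this yields $(0)$, $(\Sc)$ and $(=)$. The truth-value rules reduce $(\neg)$, $(\lor)$ and $(\A0)$ to the connective rules and $\neg\forall$I. The last conversion rule gives $(\lambda)$, and with eq at the counter it gives $(\R)$. Now use $\Sigma_1$-induction on the outline.
\end{proof}

\subsection{Clocks}

Ordinals are below $\omega^{\omega^\omega}$ and are written in Cantor normal form. The letters $\beta,\gamma,\delta$ denote ordinals below $\omega^\omega$, and $\ns$ is the natural sum. The \emph{norm} is defined by $|0|=0$ and
\[
|\omega^{\beta_1}a_1+\dots+\omega^{\beta_r}a_r|=\max\{a_1,\dots,a_r,|\beta_1|,\dots,|\beta_r|\}.
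\]
Thus $|\alpha\ns\alpha'|\le|\alpha|+|\alpha'|$. The ordinals of norm at most $n$ form a finite set, primitive recursive in $n$.

A \emph{clock} is a pair $s=(\alpha,n)$ with $n\ge1$. Clocks are compared componentwise. There is a \emph{step} $(\alpha,n)\to(\alpha',2n)$ whenever $\alpha'<\alpha$ and $|\alpha'|\le n$. A \emph{run} is a finite, possibly empty, sequence of steps. Let $H(s)$ be the largest second component reached by a run from $s$, and put
\[
[\beta,n]=(\omega^\beta,n),\qquad F_\beta(n)=H([\beta,n]),\qquad F_\beta(0)=0 .
\]
The relation $H(s)\le m$ is primitive recursive, because each step doubles the number. In truth $H(s)$ is always finite, by K\"onig's lemma. We do not assume this inside $\IS$. There, an inequality includes the claim that its left side is finite if its right side is.

\begin{lem}[$\IS$]\label{lem:clock}
\leavevmode
\begin{enumerate}
\item If $s\le s'$, a run from $s$ can be repeated from $s'$ with the same ordinals. So $H$ is monotone. Also $F_0(n)=2n$, and $F_\beta(n)\ge2^{n+1}n$ for $\beta\ge1$.
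\item If $|\xi|\le N$, a run from $(\alpha,n)$ through ordinals $\alpha_l$ gives a run from $(\alpha\ns\xi,n+N)$ through the ordinals $\alpha_l\ns\xi$.
\item If $|\beta|\le n$ and $j\le n$, then $F_\beta^{j+1}(n)\le F_{\beta+1}(n)$. When the right side is finite, some run leads from $[\beta+1,n]$ to a clock $\ge[\beta,F_\beta^j(n)]$.
\item $F_{\beta+1}(n)\le F_\beta^{n+1}(n)$, and $F_{\beta+\omega^{r+1}}(n)\le F_{\beta+\omega^r(n+1)}(n)$.
\end{enumerate}
\end{lem}
\begin{proof}
Parts 1 and 2 follow from the definition of a step. For the lower bound in part 1, step to the ordinal $n$ and count down.

For part 3, take for $l=1,\dots,j+1$ a longest run from $[\beta,F_\beta^{l-1}(n)]$, and replace each ordinal $\alpha$ reached by $\omega^\beta(n+1-l)+\alpha$. The new norm is at most $\max(n,|\alpha|)$. So the pieces join into one run from $[\beta+1,n]$, and by induction on $l$ they stay below any bound on $F_{\beta+1}(n)$. After $j$ pieces the ordinal is still at least $\omega^\beta$.

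For part 4, every ordinal reached from $[\beta+1,n]$ by a nonempty run has the form $\omega^\beta a+\alpha$ with $a\le n$ and $\alpha<\omega^\beta$. Cut the run into at most $n+1$ blocks with constant $a$. The remainders $\alpha$ in a block form a run from $[\beta,n']$, where $n'$ is the number reached before the block. This gives the first inequality. For the second, the first step from $[\beta+\omega^{r+1},n]$ reaches an ordinal whose exponents are below $\beta+\omega^{r+1}$ and have norm at most $n$. They are therefore below $\beta+\omega^r(n+1)$, so the same run starts from $[\beta+\omega^r(n+1),n]$.
\end{proof}

\subsection{Clocked truth}

From here through Theorem~\ref{thm:fold} we work in $\IS$, with two fixed numbers $k$ and $m$. A clock $s$ is \emph{short} if $H(s)\le m$, and \emph{long} otherwise. A clock below a short clock, or reached from one by a run, is short. Let $P$ be the set of sentences $\A\cdot u$ of height at most $m$ with $\vdash_k\A\cdot u$. This is a bounded $\Sigma_1$ set, so it has a code.

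\begin{defi}\label{def:force}
A clock $s$ \emph{forces} $t\ev v$, written $s\Vdash t\ev v$, if $s$ is long or the following holds. There are a nonempty run from $s$ to some $s'=(\alpha',n')$ and a clause instance concluding $t\ev v$ such that $\|t\|$ and the numbers of the instance are at most $n'$, and
\begin{itemize}
\item if the clause is finitary, $s'$ forces its premises;
\item if the clause is $(\A1)$, then $t=\A\cdot u\in P$ and $(\alpha',n'+i)\Vdash u\cdot\num i\ev1$ for every $i$.
\end{itemize}
To force a sentence $t$ is to force $t\ev1$.
\end{defi}

Only $i\le m$ matters in the last item, since the other clocks are long. The definition is a recursion on $m-n$, where $s=(\alpha,n)$, and all its searches are bounded. Hence $\Vdash$ is primitive recursive in $m$ and the code of $P$. The downward inductions on $n$ below are ordinary $\Pi_1$-inductions, starting from the trivial case $n>m$. No transfinite induction occurs.

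\begin{lem}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item If $s'\Vdash t\ev v$, and either $s'\le s$ or some run leads from $s$ to $s'$, then $s\Vdash t\ev v$.
\item \emph{(Inversion.)} Let $s=(\alpha,n)$ be short and force $t\ev v$. Then $\|t\|,v\le H(s)$. Either $s$ forces the premises of a finitary instance concluding $t\ev v$, or the judgment is $\A\cdot u\ev1$ and $(\alpha,H(s)+i)$ forces $u\cdot\num i$ for all $i$.
\item If $s$ is short and forces $t\ev v$, then $t\ev v$ has an outline with open leaves in $P$. Hence $\vdash_k t=\num v$.
\item \emph{(Collapse.)} If in addition $t$ is $\forall$-free, then $[1,H(s)]\Vdash t\ev v$.
\item $[1,i+2]$ forces $\num i\ev i$ and $\num i\N$.
\end{enumerate}
\end{lem}
\begin{proof}
For $s'\le s$, part 1 follows from Lemma~\ref{lem:clock}(1) by downward induction on the number of $s'$. For a run, concatenate. Part 2 follows from part 1 and the definition.

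For part 3, unfold the definition and stop at each use of $(\A1)$. Every clock met is reached from $s$ by a run, so it is short. Each level of the tree at least doubles the number. Thus we get an outline whose depth, term heights and numbers are at most $H(s)$. Lemma~\ref{lem:compl} applies to it.

Now take any outline without open leaves whose depth, term heights and numbers are at most $N$. By induction on $j\le N$, the clock $(j,N)$ forces the conclusion of each subtree of depth at most $j$: use the step to $(j-1,2N)$. So $[1,N]=(\omega,N)$ forces the root. This proves part 5. It also proves part 4, since the premises of a clause with a $\forall$-free conclusion are $\forall$-free.
\end{proof}

\subsection{Unique values and substitution of equals}

The rule from $a$ and $\neg a$ to $c$ requires that values be unique. Here $a$ may recurse through quantifiers, so induction on $a$ is not available. We run the two clocks against each other.

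\begin{lem}\label{lem:unique}
Let $|\alpha_1|,|\alpha_2|\le N$, and let $(\alpha_1\ns\alpha_2,2N)$ be short. If $(\alpha_1,N)\Vdash a\ev i$ and $(\alpha_2,N)\Vdash a\cdot\vec w\ev v$, then $\vec w$ is empty and $v=i$.
\end{lem}
\begin{proof}
Use downward induction on $N$. Both clocks are short. So Definition~\ref{def:force} supplies two clause instances and runs of lengths $j_1,j_2\ge1$, ending at $(\alpha_1',2^{j_1}N)$ and $(\alpha_2',2^{j_2}N)$.

Starting from $(\alpha_1\ns\alpha_2,2N)$, perform the first run on the left summand and then the second run on the right summand. Each step is legal, because each summand has norm at most half the number before the step. We reach the short clock $(\alpha_1'\ns\alpha_2',2N')$, where
\[
N'=2^{j_1+j_2}N\ge2^{j_1}N+2^{j_2}N .
\]
The clocks $(\alpha_1',N')$ and $(\alpha_2',N')$ force the premises of the respective instances when these are finitary. If one instance is $(\A1)$ and the other is $(\A0)$, the inequality shows that they also force the premise of the former at the witness of the latter. The induction hypothesis applies to these premises.

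Suppose the head of $a$ is $0$, a successor, an equation, a negation, a disjunction or $\A$. Then the clauses fix the number of arguments, so $\vec w$ is empty. If $v\neq i$, the two instances have premises that give one term two different values. This contradicts the induction hypothesis.

Otherwise the head is an abstraction or $\R$. For $\R$, the induction hypothesis gives the counter the same value in both instances. In either case the remaining premises have the forms $a'\ev i$ and $a'\cdot\vec w\ev v$, and the induction hypothesis finishes the proof.
\end{proof}

\begin{lem}\label{lem:swap}
Let $(\alpha_0,n_0)$ force $a\ev i$ and $b\ev i$, and let $N\ge\max(n_0,|\alpha_0|+1,\|b\|)$. Let $q$ have at most $x$ free. If $|\alpha|\le n$ and $(\alpha,n)\Vdash q[a]\ev v$, then
\[
(\alpha\ns(\alpha_0+1),\,n+N)\Vdash q[b]\ev v .
\]
\end{lem}
\begin{proof}
Use downward induction on $n$. Call the displayed clock $s^*$. We may assume that it is short. Then $(\alpha,n)$ and $(\alpha_0,n_0)$ are short too.

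Suppose the head of $q$ is $x$, so that $q[a]=a\cdot\vec w$. There is a step from $s^*$ to $(\alpha\ns\alpha_0,2(n+N))$, so this clock is short. Lemma~\ref{lem:unique}, with bound $n+N$, shows that $q=x$ and $v=i$. Thus $q[b]\ev v$ is forced by $(\alpha_0,n_0)\le s^*$.

Suppose the head of $q$ is not $x$. Take the run to $(\alpha',n')$ and the clause instance for $q[a]\ev v$. Since $a$ is closed, its premises have the form $q_l[a]\ev v_l$, with the terms $q_l$ obtained from $q$ by the same clause. The judgments $q_l[b]\ev v_l$ are the premises of an instance for $q[b]\ev v$ with the same numbers.

By Lemma~\ref{lem:clock}(2), a nonempty run leads from $s^*$ to $(\alpha'\ns(\alpha_0+1),n'')$ with $n''\ge n'+N\ge\|q[b]\|$. The induction hypothesis forces the new premises at this ordinal with the number $n'+N$. For the $j$th premise of $(\A1)$ the number is $n'+j+N$. By monotonicity both suffice.

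For $(\A1)$ we must also check that $q[b]\in P$. Lemma~\ref{lem:basic}(3) gives $\vdash_k a=\num i$ and $\vdash_k b=\num i$. So eq turns $\vdash_k q[a]$ into $\vdash_k q[b]$, and $\|q[b]\|\le n''\le m$.
\end{proof}

The next lemma restates these facts for the clocks $[\beta,n]$. It keeps $n$ fixed and raises $\beta$ by at most two.

\begin{lem}\label{lem:level}
\emph{(Absorption.)} If $|\beta|\le n$, $j\le n$ and $n'\le F_\beta^j(n)$, then $[\beta+1,n]$ forces whatever $[\beta,n']$ forces.

Further, let $\beta\ge1$ and $|\beta|+2\le n$, let $[\beta+2,n]$ be short, and put $M=F_\beta(n)$.
\begin{enumerate}
\item \emph{(Uniqueness.)} $[\beta,n]$ forces at most one value for each sentence.
\item \emph{(Introduction.)} If $[\beta,n]$ forces the premises of a finitary instance concluding $t\ev v$, and $\|t\|\le2M$, then $[\beta+2,n]\Vdash t\ev v$.
\item \emph{(Numerals.)} If $i\le M$, then $[\beta+1,n]$ forces $\num i\ev i$ and $\num i\N$.
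\item \emph{(Instances.)} If $i\le M$ and $[\beta,n]$ forces $\A\cdot u$, then $[\beta+1,n]$ forces $u\cdot\num i$.
\item \emph{(Swap.)} If $[\beta,n]$ forces $a\ev i$, $b\ev i$ and $q[a]\ev v$, then $[\beta+2,n]\Vdash q[b]\ev v$.
\end{enumerate}
\end{lem}
\begin{proof}
Absorption follows from Lemmas~\ref{lem:clock}(3) and~\ref{lem:basic}(1). For part 1, the clock $(\omega^\beta2,2n)$ is one step from $[\beta+1,n]$, so it is short and Lemma~\ref{lem:unique} applies. For part 2, the numbers of the instance are at most $M+1$ by inversion. So the step from $[\beta+1,M]$ to $[\beta,2M]$ shows that $[\beta+1,M]\Vdash t\ev v$. In parts 3 and 4, Lemma~\ref{lem:basic}(5) and (2) give the conclusions at $[\beta,2M]$. In part 5, Lemma~\ref{lem:swap} with $N=M$ gives the conclusion at $(\omega^\beta2+1,n+M)\le[\beta+1,2M]$. Since $2M\le F_\beta^2(n)$, absorption finishes parts 2--5.
\end{proof}

\section{The soundness fold}\label{sec:fold}

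Fix a derivation $d$ of rank at most $k$ from no hypotheses. For a node $e$ with premises $e_1,\dots,e_l$, put
\[
o(e)=o(e_1)\ns\cdots\ns o(e_l)\ns20,
\]
with one exception. At a heavy induction whose step has rank $r$, the summand for the step is $\omega^{r+1}$. By induction, a node of rank $r$ has $o(e)<\omega^{r+1}$. Let $L$ bound all the numbers $|o(e)|+2$ and the heights of all terms in $d$, rule parameters included.

An \emph{environment} $\sigma$ assigns sentences to variables, and assigns $0$ to all but finitely many. Let $\|\sigma\|$ be the largest height of these sentences. The environment is \emph{admissible} for $e$ if $e$ is exposed or all its sentences are $\forall$-free.

\begin{thm}\label{thm:fold}
Let $e$ be a node $\Gamma\vdash c$ of $d$, let $\sigma$ be admissible for $e$, and let $\beta\ge1$ and $n\ge L+|\beta|+\|\sigma\|$. If $[\beta,n]$ forces every member of $\sigma\Gamma$, then $[\beta\ns o(e),n]$ forces $\sigma c$.
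\end{thm}

\noindent\emph{Proof idea.} Each inference raises $\beta$ by a constant. An induction up to $i$ uses its step $i$ times, which costs a new power of $\omega$. At a light induction, collapse resets the ordinal after each use of the step, and only the number on the clock grows.

\begin{proof}
The statement is $\Pi_1$, and we use induction on the height of the subtree at $e$. We may assume that $[\beta\ns o(e),n]$ is short. Say that a judgment \emph{holds at level $\gamma$} if $[\gamma,n]$ forces it. We start at level $\beta$ and raise the level in stages. What holds at one level holds at all higher levels.

Each current level $\gamma$ will be a natural sum of $\beta$, some of the summands of $o(e)$ that come from the premises, and a number at most $18$. Hence $|\gamma|+2\le n$ and $[\gamma+2,n]$ is short, so Lemma~\ref{lem:level} applies. The $\sigma$-images of terms in $d$ have height at most $n$, so introduction applies to them.

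The induction hypothesis is mostly used in the following form, a \emph{call}. Let $e'$ be a premise $\Gamma'\vdash c'$. Let $\sigma'$ be admissible for $e'$, with $\|\sigma'\|\le F_\gamma(n)$, and let $\sigma'\Gamma'$ hold at the current level $\gamma$. Then $\sigma'c'$ holds at level $(\gamma\ns o(e'))+1$. To see this, apply the induction hypothesis with the number $F_\gamma^2(n)\ge4F_\gamma(n)\ge L+|\gamma|+\|\sigma'\|$, and absorb.

Calls use $\sigma'=\sigma$ unless stated otherwise. We omit $\sigma$ from the notation; on a template $q$ it acts on the variables other than $x$.

\emph{hyp, wk, cut, $\lor$E.} The rule hyp is immediate. The rules wk and cut take one and two calls. For $\lor$E, call the first premise, invert to find a disjunct that holds, and call its branch.

\emph{sub.} Call the premise with $\sigma[x:=\sigma a]$. This environment has height at most $n$. It is admissible, because the premise is exposed if $a$ contains $\A$ or $e$ is exposed.

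\emph{Local rules.} Call the premises. For a rule other than conversion, invert until only judgments about the rule's letters $a,b$ remain. By uniqueness each letter gets at most one value. Each of these rules is valid under every assignment of a value, or of no value, to its letters. In particular the premises $a,\neg a$ cannot both hold, and $\bot\N$ cannot hold. For the other rules, at most four introductions rebuild the conclusion.

A head step $c\leadsto c'$ remains a head step under $\sigma$. If it is a step of $\R$, first make its numeral counter hold with its own value, which is then its only value. Inversion now turns $c\ev v$ into $c'\ev v$, and introduction does the converse. One more inversion and introduction handle a surrounding negation or equation.

\emph{eq.} Call both premises. Inversion gives $a\ev i$ and $b\ev i$ for some $i$. Swap.

\emph{$\forall$E.} Calls and inversion give $\A\cdot u\ev1$ and $a\ev i$. Take the instance $u\cdot\num i\ev1$ and the numeral $\num i\ev i$. Swap in the template $u\cdot x$.

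\emph{$\neg\forall$I.} Calls and inversion give $u\cdot a\ev0$ and $a\ev i$. A numeral and a swap give $u\cdot\num i\ev0$. Introduce by $(\A0)$ and $(\neg)$.

\emph{Rsuc.} Calls and inversion give $a\ev i$ and $h\cdot a\cdot(\R\cdot g\cdot h\cdot a)\ev v$. A numeral and a swap give $h\cdot\num i\cdot(\R\cdot g\cdot h\cdot\num i)\ev v$. Introduce by $(\Sc)$, $(\R)$ and $(=)$.

\emph{$\neg\forall$E.} Call the first premise and invert twice. This gives $u\cdot\num i\ev0$ at the current level $\gamma$, with $\|u\cdot\num i\|\le F_\gamma(n)$. A numeral and an introduction give $\num i\N$ and $\neg(u\cdot\num i)$. Call the second premise with $\sigma[x:=\num i]$.

\emph{$\forall$I.} We first show that $\sigma(\A\cdot u)\in P$. By Lemma~\ref{lem:basic}(3) and the truth-value rule, each member of $\sigma\Gamma$ has a derivation of rank at most $k$. Take the subtree at $e$, apply $\sigma$ by sub, and cut with those derivations. No light induction becomes heavy: either $\sigma$ is $\forall$-free, or $e$ was already exposed. So the result has rank at most $k$. Its conclusion has height at most $n\le m$.

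For each $i$, the clock $[\beta,2n+i]$ forces $\sigma\Gamma$ and $\num i\N$. The number $2n+i$ meets the bound of the theorem for $\sigma[x:=\num i]$. So by the induction hypothesis $[\delta,2n+i]$ forces $u\cdot\num i$, where $\delta=\beta\ns o(e_1)$. The step from $[\delta+1,n]$ to $[\delta,2n]$ now shows that $\A\cdot u$ holds at level $\delta+1$.

\emph{ind.} Call the first and third premises and invert. At some level $\gamma$ we have $q[0]\ev1$ and $a\ev i$, with $i\le M=F_\gamma(n)$. It suffices to reach $q[\num i]$, since a numeral and a swap then give $q[a]$. Let $e_2$ be the step. Put $\sigma_j=\sigma[x:=\num j]$ and $N=F_\gamma(M)\ge2^{M+1}M$. For $j\le i$ we have
\begin{equation}\label{eq:room}
L+(|\gamma|+jL)+\|\sigma_j\|\le(n+1)(j+2)\le M(M+2)\le N ,
\end{equation}
and $[1,N]$ forces $\num j\N$.

Suppose the induction is heavy and $e_2$ has rank $r$. Put $\gamma_0=\gamma$ and $\gamma_{j+1}=\gamma_j\ns o(e_2)$, so that $|\gamma_j|\le|\gamma|+jL$. By \eqref{eq:room}, the induction hypothesis applies to $e_2$ with $\sigma_j$ and the clock $[\gamma_j,N]$. Induction on $j\le i$ then shows that $[\gamma_j,N]$ forces $q[\num j]$. Since $o(e_2)<\omega^{r+1}$, we have $\gamma_i<\gamma\ns\omega^{r+1}$. By monotonicity and absorption, $q[\num i]$ holds at level $(\gamma\ns\omega^{r+1})+1$.

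Suppose the induction is light. Then $q$ is $\forall$-free even after $\sigma$ is applied. Put $\delta=\gamma\ns o(e_2)$ and $N_j=F_\delta^j(N)$. We have $N\le F_{\delta+1}^2(n)$ and $i\le N$, so Lemma~\ref{lem:clock}(3) gives
\[
N_{i+1}\le F_{\delta+1}(N)\le F_{\delta+2}(n)\le m .
\]
Thus $[\delta,N_j]$ is short for $j\le i$. We claim that $[\gamma,N_j]$ forces $q[\num j]$ for $j\le i$. This is clear for $j=0$. Given the claim at $j<i$, the induction hypothesis for $e_2$ shows that $[\delta,N_j]$ forces $q[\num{j+1}]$. By collapse so does $[1,N_{j+1}]$, and hence $[\gamma,N_{j+1}]$. In the end $[\delta,F_\delta^i(N)]$ forces $q[\num i]$. One absorption moves this to $[\delta+1,N]$, and a second moves it to $[\delta+2,n]$.

In every case the finite part added to the level is at most $18$. So $\sigma c$ holds at level $\beta\ns o(e)$.
\end{proof}

For a proof $p$, let $d$ be its first reading of least rank. Put $\beta(p)=o(d)+1$, where $o(d)$ is the ordinal of the root, and $n(p)=L+2$. These functions are primitive recursive, and $\beta(p)<\omega^{k+1}$ if $p$ has rank at most $k$.

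\begin{cor}[$\IS$]\label{cor:fin}
If $c$ is a sentence, $\Chk_k(p,c)$ holds and $F_{\beta(p)}(n(p))$ is finite, then $\Tru_k(c)$. In particular $c$ is not $0=\num1$.
\end{cor}
\begin{proof}
Take $m=F_{\beta(p)}(n(p))$. Apply Theorem~\ref{thm:fold} at the root, with $\beta=1$ and the constant environment $0$. The short clock $[\beta(p),n(p)]$ forces $c$, so Lemma~\ref{lem:basic}(3) gives $\Tru_k(c)$. The judgment $(0=\num1)\ev1$ has no outline.
\end{proof}

So the only assumption left about a proof is that its clock stops. This is a $\Sigma_1$ statement that is true of every proof. The residual hypothesis of Ford's fold, by contrast, fails at some genuine proofs~\cite{F2}.

\section{Consistency, rank by rank}\label{sec:con}

\subsection{The arithmetic available at each rank}

Let $\Tot(\beta)$ be $\forall x\,\exists y\,F_\beta(x)=y$, and put
\[
T_k=\PRA+\{\Tot(\beta):\beta<\omega^{k+1}\}.
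\]
Call a term \emph{plain} if it is a $\neg,\lor$-combination of terms of three kinds: $\forall$-free equations with neither side an abstraction, $\forall$-free terms $(\lambda x.b)\cdot a$, and terms $\forall x.b$ with $b$ $\forall$-free. A derivation is plain if all its hypotheses and conclusions are. From now on $\theta$ and $\theta'$ are quantifier-free formulas of $\PRA$.

\begin{thm}[$\IS$, uniformly in $k$]\label{thm:embed}
\leavevmode
\begin{enumerate}
\item If $T_k\vdash\theta(\vec x)$, then $\vec x\N\vdash_k\theta(\vec x)$ by a plain derivation. If $\PRA\vdash\theta(\vec x)$, the derivation can also be made $\forall$-free.
\item If $T_k\vdash\exists y\,\theta(\vec x,y)$, then $\vec x\N\vdash_k\exists y.\,\theta(\vec x,y)$.
\end{enumerate}
\end{thm}

\noindent\emph{Proof idea.} RGA derives $\Tot(\beta+\omega^r)$ from the hypothesis $\Tot(\beta)$ at rank $r$. The derivation for $r$ is the step of an induction that gives the derivation for $r+1$, so the hypothesis is never discharged into an implication. Herbrand's theorem does the rest. Appendix~\ref{app:embed} has the proof.

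\medskip
We use three consequences. First, an implication $\exists y\,\theta\to\exists z\,\theta'$ or $\forall y\,\theta\to\forall z\,\theta'$ proved in $T_k$ becomes an entailment of rank at most $k$, with its free variables typed by $\mathsf N$. Indeed, part 2 applies to $\exists z\,(\theta\to\theta')$ in the first case and to $\exists y\,(\theta\to\theta')$ in the second; then eliminate the existential and use modus ponens. Second, RGA proves each $\theta$ decided at rank $0$, so $\theta$ can be discharged. Third, writing $\dot x$ for the numeral of $x$, for each $\theta$ we have
\begin{equation}\label{eq:sigma}
\IS\ \text{proves:}\quad \text{if }\theta(\vec x),\text{ then }\vdash_0\theta(\dot{\vec x}).
\end{equation}

\subsection{The rank theorem}

Let $\Sent(c)$ say that $c$ codes a sentence.

\begin{thm}\label{thm:main}
For every $k$:
\begin{enumerate}
\item $\vdash_{k+1}\Con_k$;
\item $\vdash_{k+1}\forall p.\,\forall c.\ \Sent(c)\wedge\Chk_k(p,c)\to\Tru_k(c)$;
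\item for every first-order formula $\varphi(\vec x)$ of $\PRA$,
\[
\vdash_{k+1}\forall\vec x.\,\forall p.\ \Chk_k(p,\quo{\varphi(\dot{\vec x})})\to\varphi(\vec x).
\]
\end{enumerate}
\end{thm}
\begin{proof}
The theory $T_{k+1}$ has the axiom $\Tot(\omega^{k+1})$, and $F_{\beta(p)}\le F_{\omega^{k+1}}$ for proofs $p$ of rank at most $k$. Corollary~\ref{cor:fin} is a $\Pi_2$ statement, so $\PRA$ proves it by Parsons' theorem. Hence $T_{k+1}$ proves the sentences in parts 1 and 2. Theorem~\ref{thm:embed}, discharge of the decided antecedent and $\forall$I give these two parts.

For part 3, write formulas with $\neg,\lor,\forall$. Let $\Box\psi$ be $\exists p\,\Chk_k(p,\quo{\psi(\dot{\vec x})})$, which has the same free variables as $\psi$. Then $T_{k+1}$ proves the following, where $\ell$ is an equation or a negated equation:
\begin{gather*}
\Box\neg\neg\psi\to\Box\psi,\qquad
\Box\neg(\psi\lor\chi)\to\Box\neg\psi\wedge\Box\neg\chi,\qquad
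\Box\forall y\,\psi\to\Box\psi,\\
\Box\ell\to\ell,\qquad
\Box(\psi\lor\chi)\to\Box\psi\lor\Box\chi,\qquad
\Box\neg\forall y\,\psi\to\exists y\,\Box\neg\psi .
\end{gather*}
The first three hold by appending local rules and $\forall$E. The fourth follows from $\Con_k$ and \eqref{eq:sigma} for $\neg\ell$. For the fifth and sixth, use the sentence of part 2. An outline of $\psi\lor\chi\ev1$ contains an outline of a disjunct with value $1$. An outline of $\neg\forall y.\psi\ev1$ contains one of $\psi(\num i)\ev0$ for some $i$. Lemma~\ref{lem:compl} and the truth-value rules turn these into proofs of rank at most $k$.

All six are implications between $\Sigma_1$ formulas, so they become entailments of rank at most $k+1$. We now show by external induction on $\psi$ that
\[
\vec x\N,\ \Box\psi\vdash_{k+1}\psi\qquad\text{and}\qquad\vec x\N,\ \Box\neg\psi\vdash_{k+1}\neg\psi .
\]
For an equation this is the fourth entailment. For a negation use the first. For a disjunction use the fifth with $\lor$E, and the second. For a universal use the third with $\forall$I, and the sixth with $\neg\forall$E and $\neg\forall$I. These steps add no induction, so the rank stays at most $k+1$. Finally, $p\N$ and $\Chk_k(p,\quo{\varphi(\dot{\vec x})})$ entail $\Box\varphi$. Discharge the second hypothesis, which is decided, and apply $\forall$I.
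\end{proof}

\begin{thm}\label{thm:opt}
\leavevmode
\begin{enumerate}
\item For every $k$, $\nvdash_k\Con_k$. Hence $\nvdash\Con$, and $\PRA+\Con_k$ does not prove $\Con_{k+1}$.
\item RGA proves a sentence $\forall x.\,\theta(x)$ if and only if $\PRA+\Con_k$ proves it for some $k$. In particular this holds for $\Con_C$, for every primitive-recursive class $C$.
\end{enumerate}
\end{thm}
\begin{proof}
For part 1, diagonalization gives a closed $\PRA$-term $t$ whose value codes the RGA sentence $G\equiv\forall p.\,\neg\Chk_k(p,t)$. Argue in $\IS$. If $\Chk_k(p,t)$, then $\vdash_kG$, and so $\vdash_k\neg\Chk_k(\dot p,t)$. By \eqref{eq:sigma} we also have $\vdash_0\Chk_k(\dot p,t)$, so $\Con_k$ fails. Thus $\PRA\vdash\Con_k\to G$, and therefore $\Con_k\vdash_0G$.

Now $\Con_k$ is true by Corollary~\ref{cor:fin}. So $G$ is true, which means $\nvdash_kG$. Hence $\nvdash_k\Con_k$. A proof of $\Con$ would have some rank $k$ and would give $\vdash_k\Con_k$. If $\PRA+\Con_k$ proved $\Con_{k+1}$, Theorem~\ref{thm:main}(1) would give $\vdash_{k+1}\Con_{k+1}$.

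For part 2, suppose $\vdash_k\forall x.\,\theta$. Then $\PRA$ proves that $\vdash_k\theta(\dot x)$ for all $x$. With \eqref{eq:sigma} for $\neg\theta$, it proves $\Con_k\to\forall x\,\theta$. Conversely, if $\PRA$ proves this implication, then $\Con_k\vdash_0\forall x.\,\theta$, and Theorem~\ref{thm:main}(1) applies.
\end{proof}

\subsection{The strength of Ford's classes}

\begin{lem}[$\IS$]\label{lem:plain}
Every plain proof lies in $\Lv$ and, for each $N$, in $\Lv_N$. If it is $\forall$-free, it also lies in $\Frag$.
\end{lem}
\begin{proof}
We check the conditions of \S\ref{sec:classes} for whichever rule instances the checker finds. Substituting a term that contains $\A$ for a free variable of a plain term gives a term that is not plain. So substituted terms are $\forall$-free. Swapped terms occur in equations of the proof, so they are $\forall$-free too. The same holds for the critical formula of Rsuc.

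Added hypotheses and motives occur in the proof and are plain. At $\forall$E and $\neg\forall$I the term $u$ is a $\forall$-free abstraction, so $u\cdot x$ has a $\forall$-free head reduct. At eq, the term $q[b]$ is plain, while $b$ is $\forall$-free and is not an abstraction. So each occurrence of $\A$ in $q[b]$ is already present in $q$, together with the $\lambda$ that follows it. Thus $q$ is a $\neg,\lor$-combination of $\forall$-free terms and universals with $\forall$-free bodies. If the proof is $\forall$-free, all the terms just examined are $\forall$-free.
\end{proof}

\begin{thm}\label{thm:strength}
$\PRA$ proves:
\begin{enumerate}
\item $\forall k\,(\Con_k\leftrightarrow\Con(T_k))$;
\item $\Con_{\mathrm{qf}}$, $\Con_{\Frag}$, $\Con_0$ and $\Con(\PRA)$ are all equivalent;
\item $\Con_{\Lv}\leftrightarrow\Con$, and $\Con_{\Lv_N}\leftrightarrow\Con$ for each $N\ge0$.
\end{enumerate}
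\end{thm}
\begin{proof}
These statements are $\Pi_2$, so we may argue in $\IS$.

(1) If $T_k$ is inconsistent, then $\vdash_k0=\num1$ by Theorem~\ref{thm:embed}. Conversely, let $p$ prove $0=\num1$ at rank at most $k$. Then $\PRA$ proves this fact about the numeral of $p$. It also proves Corollary~\ref{cor:fin}. So it refutes $\Tot(\beta(p))$, which is an axiom of $T_k$.

(2) Both of Ford's classes lie in rank $0$, so $\Con_0$ implies $\Con_{\mathrm{qf}}$ and $\Con_{\Frag}$. Each of these implies $\Con(\PRA)$, by Theorem~\ref{thm:embed}(1) and Lemma~\ref{lem:plain}. To close the circle, define function symbols by $f_0(n)=2n$ and $f_{j+1}(n)=f_j^{n+1}(n)$. Lemma~\ref{lem:clock}(4) gives $\PRA$-proofs of $F_j(n)\le f_j(n)$, primitive recursively in $j$. So $\PRA$ proves every axiom of $T_0$, and $\Con(\PRA)$ implies $\Con_0$ by part 1.

(3) A proof of $0=\num1$ has some rank $k$, so it makes $T_k$ inconsistent by part 1. Theorem~\ref{thm:embed}(1) then gives a plain proof of $0=\num1$. This proof lies in the level classes by Lemma~\ref{lem:plain}. The converse implications are trivial.
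\end{proof}

\begin{cor}
RGA proves $\Con(\PRA)$ at rank $1$ and not at rank $0$. It proves neither $\Con_{\Lv}$ nor any $\Con_{\Lv_N}$. Moreover $\LF\vdash\Con$, and OGA proves $\Con$.
\end{cor}
\begin{proof}
The equivalences in Theorem~\ref{thm:strength}(2,3) become entailments of rank $0$. Combine them with Theorems~\ref{thm:main}(1) and~\ref{thm:opt}(1). For the last sentence, combine them with Ford's results that $\LF\vdash\Con_{\Lv}$ and that OGA proves $\LF$.
\end{proof}

\noindent\emph{Comparison with the classical case.} In Peano arithmetic the natural fragments bound the quantifier complexity of induction formulas, and they allow inductions to nest freely. The classes $\Lv_N$ follow that pattern, yet $\Lv_0$ already has full consistency strength. In RGA the roles are reversed: one must bound the nesting, and the formulas may be arbitrary.

\subsection{The decider's truth predicate}

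Ford's predicate $\Tru(c)$ says that his decider gives $c$ the value $1$ at some fuel. The decider computes head forms and values at fuel $s+1$ from those at fuel $s$. It treats the operators as our clauses do, except at $\A\cdot u$. There it returns $1$ if some code up to $s$ proves $x\N\vdash u\cdot x$. Failing that, it returns $0$ if some code up to $s$ proves $\neg(u\cdot\num i)$ for some $i\le s$. The first search ranges over proofs of every rank. This is why Theorem~\ref{thm:main}(2) uses $\Tru_k$.

\begin{thm}\label{thm:true}
Let $U_k$ be $\forall p.\,\forall c.\ \Sent(c)\wedge\Chk_k(p,c)\to\Tru(c)$. For every $k$, the restriction of $U_k$ to $\forall$-free sentences $c$ is provable at rank $k+1$. The unrestricted $U_k$ is interderivable with $\Con$, and so is not provable.
\end{thm}
\begin{proof}
Argue in $\IS$. On $\forall$-free terms the decider is monotone in the fuel. Under $\Con$ it is monotone on all terms, because the two searches at $\A\cdot u$ cannot both succeed. In either situation, an outline of $t\ev v$ with provable open leaves yields a fuel at which the decider returns $v$ on $t$.

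This is shown by induction on the outline. An open leaf supplies a certificate for the first search. At $(\A0)$, Lemma~\ref{lem:compl} supplies one for the second search, and $\Con$ excludes the first. At $(\lambda)$ and $(\R)$, the redex gets the head form and value of its reduct after a fixed delay. This persists when arguments are appended, since an application consults its function part only through its head form. The other clauses are the decider's own.

Therefore $T_{k+1}$ proves the restricted sentence. It also proves that $\Sent(c)\wedge\Chk_k(p,c)$ implies the $\Sigma_1$ formula $\Tru(c)\lor\neg\Con$. Theorem~\ref{thm:embed} gives the first claim and $\Con\vdash U_k$.

For the converse, argue in $\IS$ from a proof of $0=\num1$. Put $u=\lambda x.\,0=\num1$. Weakening and conversion give a proof of $x\N\vdash u\cdot x$; let $r$ be its code. The sentence $c\equiv\neg(\A\cdot u\lor\num r\neq\num r)$ has a proof of rank $0$. To affirm $c$, the decider must give both disjuncts the value $0$ at one fuel. The second disjunct needs fuel at least $r+3$, and at such fuel the first disjunct gets the value $1$. So no fuel affirms $c$. Both $c$ and its proof are primitive recursive in the given proof of $0=\num1$. By Theorem~\ref{thm:embed}(1), RGA derives these quantifier-free facts and hence refutes that instance of $U_k$. A split on the decided verdict $\Chk(p,\quo{0=\num1})$ now gives $U_k\vdash\Con$.
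\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Grounded arithmetic.}
The system and its certificate semantics are Ford's~\cite{F1}. So are the checker, the decider, the three classes and the questions answered here~\cite{F2}. The division of the fold into local, case and swap rules follows his, and Lemma~\ref{lem:compl} is a rank-sensitive form of his completeness theorem. His two unconditional consistency theorems follow from the case $k=0$ of Theorem~\ref{thm:main}(1). The fact that $\nvdash\Con$ is also his, and is quoted in~\cite{F2}; Theorem~\ref{thm:opt}(1) refines it by G\"odel's usual argument.

\paragraph{Consistency of fragments.}
Theorem~\ref{thm:main}(3) is the counterpart of the theorem of Kreisel and L\'evy for Peano arithmetic~\cite{KL}. Counting nested inductions goes back to Parsons~\cite{Par}. Beklemishev~\cite{Bek} matches nested applications of classical induction rules with iterated reflection principles.

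\paragraph{Positive induction and fixed points.}
The closest results outside grounded arithmetic concern Heyting arithmetic. Visser and Wehmeier showed that intuitionistic prenex induction is $\Pi_2$-conservative over intuitionistic $\Pi_2$-induction~\cite{Weh}; see also Burr~\cite{Burr}. Their results suggested that quantifier depth would be the wrong measure for RGA. Buchholz~\cite{Buch} and Arai~\cite{Arai} proved conservation theorems for intuitionistic fixed points. Arai's elimination of strictly positive cuts multiplies ordinal heights, as the fold does when it passes from $\omega^\beta$ to $\omega^{\beta\ns o(e)}$. He also derives reflection for prenex induction in a stronger fragment. RGA differs from these theories in asserting that its recursively defined values are unique and interchangeable. Lemmas~\ref{lem:unique} and~\ref{lem:swap} deal with that difference.

\paragraph{Ordinal control and finite approximation.}
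Interpreting hypotheses and conclusions at different stages is the asymmetric interpretation, used for theories of truth by Cantini~\cite{Can} and by Halbach and Horsten~\cite{HH}. Controlling infinitary derivations by a number as well as an ordinal is due to Buchholz and Wainer~\cite{BW}. The functions $F_\beta$ are a variant of the norm-based hierarchies of Buchholz, Cichon and Weiermann~\cite{BCW}, and Lemma~\ref{lem:clock} is of a standard kind~\cite{Sch}. Declaring everything true beyond a finite cutoff recalls Kripke's fulfillability~\cite{Put}. Carrying provability along at universals is the idea of the Kleene and Aczel slash~\cite{Tro}.

\section{Conclusion}\label{sec:concl}

The restriction on discharge does not stop RGA from verifying its own proofs class by class. Each rank is proved consistent, and is reflected, by the next rank, and no rank proves its own consistency. Over $\PRA$, the resulting sentences generate every consistency theorem that RGA has for a primitive-recursive class.

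\paragraph{Future work.}
Ford also proves soundness for $\Frag$ with respect to his certificate-free value record. That sentence is not extended to higher ranks here. Theorem~\ref{thm:main}(3) removes the certificates only formula by formula, and only for first-order formulas. Whether uniform reflection holds at terms that recurse through quantifiers is likewise not settled here. Finally, a mechanization would replace the convention of \S\ref{sec:arith} by checked laws of Ford's machines.

\appendix
\section{Arithmetic inside a rank}\label{app:embed}

This appendix proves Theorem~\ref{thm:embed}. Free variables are typed by $\mathsf N$ in the context. We substitute only $\forall$-free terms that are not abstractions and have been proved to be numbers. Such substitutions preserve rank and plainness. No side of an equation below is an abstraction. The derivations in Steps 1--3 are $\forall$-free, and those in Step 4 are plain.

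\paragraph{Step 1: function symbols.}
By induction on the definition of $f$, RGA derives $f\cdot\vec x\N$ and the defining equations of $f$. By symmetry and eq, an equation implies that both its sides are numbers. For $f(\vec x)=t$, start from $t\N$ and apply the last conversion rule repeatedly to get $f\cdot\vec x=t$.

For a recursion, put $h=\lambda j\lambda r.t_1$ and $\rho(y)=\R\cdot t_0\cdot h\cdot y$. Conversion gives $\rho(0)=t_0$. From $j\N$ and $\rho(j)\N$ we get $t_1(\vec x,j,\rho(j))\N$, and conversion equates $h\cdot j\cdot\rho(j)$ with this term. So Rsuc gives $\rho(\Sc j)=t_1(\vec x,j,\rho(j))$. Induction with the motive $\rho(y)\N$, followed by conversion, gives $f\cdot\vec x\cdot y=\rho(y)$. The defining equations follow.

\paragraph{Step 2: quantifier-free reasoning.}
Equations between numbers are decided, and hence so are their Boolean combinations. Splitting by $\lor$E derives every tautology in such equations. The equality axioms follow from eq, and the successor axioms from the number rules. Quantifier-free induction is ind with modus ponens in the step. So every theorem of quantifier-free primitive recursive arithmetic has a plain $\forall$-free derivation. By Herbrand's theorem, so does every quantifier-free theorem of $\PRA$.

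\paragraph{Step 3: witness terms.}
Let $\theta(\vec x,y)$ be such that $\PRA$ proves that at most one $y$ satisfies it. Let $\chi(\vec x,z)$ be $0$ if $\theta(\vec x,z)$ holds and $1$ otherwise. Put
\[
W=\lambda w\lambda z.\ \R\cdot z\cdot(\lambda i\lambda r.\,w\cdot w\cdot\Sc z)\cdot\chi(\vec x,z),
\qquad \mu=W\cdot W\cdot0 .
\]
We claim that $\theta(\vec x,y)\vdash\mu=y$. The term $W\cdot W\cdot z$ reduces by head steps to $\R\cdot z\cdot h\cdot\chi(\vec x,z)$, where $h=\lambda i\lambda r.\,W\cdot W\cdot\Sc z$. With the counter replaced by $0$, this reduces to $z$. With the counter replaced by $\num1$, it reduces to $W\cdot W\cdot\Sc z$. So conversion and eq derive $W\cdot W\cdot z=y$ from either of the pairs
\[
\chi(\vec x,z)=0,\ \ z=y\qquad\text{or}\qquad\chi(\vec x,z)=\num1,\ \ W\cdot W\cdot\Sc z=y .
\]
Use induction on $j$ with the motive $W\cdot W\cdot(y\mathbin{\dot-}j)=y$. The first pair gives the base. In the step put $z=y\mathbin{\dot-}\Sc j$. Either $z=y\mathbin{\dot-}j$, and eq suffices, or $z<y$ and $\Sc z=y\mathbin{\dot-}j$, and the second pair applies. At $j=y$ we get the claim.

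Write $\theta{\downarrow}$ for the $\forall$-free term $\mu\N\wedge\theta(\vec x,\mu)$. It behaves like $\exists y\,\theta$. By the claim it follows from $t\N$ and $\theta(\vec x,t)$, and it provides the witness $\mu$.

\paragraph{Step 4: the clocks stop.}
Code the ordinals below $\omega^\omega$ bijectively by numbers. Apply Step 3 to the primitive-recursive relations $F_b(x)=y$ and $F_b^j(x)=y$, and write $F_b(x){\downarrow}$ and $F_b^j(x){\downarrow}$ for the results. Let $\Tot^\circ(b)$ be the plain term $\forall x.\,F_b(x){\downarrow}$. We claim that for every $r$,
\[
b\N,\ \Tot^\circ(b)\vdash_r\Tot^\circ(b+\omega^r).
\]
The inequalities of Lemma~\ref{lem:clock}(4) are available by Parsons' theorem and Step 2. From an upper bound on $F_\beta(x)$, bounded search gives its value.

For $r=0$, fix $x$ and use induction on $j$ with the $\forall$-free motive $F_b^j(x){\downarrow}$. The base has the witness $x$. In the step, apply $\forall$E to $\Tot^\circ(b)$ at the current witness to get the next one. At $j=x+1$, the first inequality of Lemma~\ref{lem:clock}(4) gives $F_{b+1}(x){\downarrow}$. Apply $\forall$I. The induction is light, so the rank is $0$.

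For $r+1$, fix $x$ and use induction on $j$ with the motive $\Tot^\circ(b+\omega^rj)$. The base is the hypothesis, and the step is the derivation for $r$ at $b+\omega^rj$; in both, eq adjusts the ordinal term. This induction is heavy and has rank at most $r+1$. At $j=x+1$, the rule $\forall$E and the second inequality of Lemma~\ref{lem:clock}(4) give $F_{b+\omega^{r+1}}(x){\downarrow}$. Apply $\forall$I.

Since $F_0(x)=2x$, we have $\vdash_0\Tot^\circ(0)$. Every $\beta<\omega^{k+1}$ is a finite sum of powers $\omega^r$ with $r\le k$. So cuts give $\vdash_k\Tot^\circ(\beta)$ by a plain derivation.

\paragraph{Step 5: Herbrand's theorem.}
Replace each axiom $\Tot(\beta)$ of $T_k$ by $\forall x\,F_\beta(x)=g_\beta(x)$, with a new function symbol $g_\beta$. The resulting theory is universal. If $T_k\vdash\exists y\,\theta(\vec x,y)$, then some disjunction $\bigvee_l\theta(\vec x,t_l)$ follows tautologically from finitely many instances of these axioms, of the axioms of $\PRA$ and of the equality axioms.

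Read $g_\beta(t)$ as the witness term of $F_\beta(t){\downarrow}$. By Steps 1 and 4, every term that occurs is provably a number at rank $k$, and every instance of a new axiom follows by $\forall$E. The equality axioms for $g_\beta$ follow from eq. Step 2 gives the other instances and the tautological inference. So the disjunction has a plain derivation of rank at most $k$. When $y$ does not occur this proves part 1 of the theorem. In general, $\lor$E and existential introduction give part 2.

Every construction above is primitive recursive and is verified by induction on the syntax, and $\IS$ proves Herbrand's theorem. So the argument holds in $\IS$, uniformly in $k$.\qed

\begin{thebibliography}{BCW94}
\bibitem[Ara11]{Arai} T. Arai. Quick cut-elimination for strictly positive cuts. \emph{Annals of Pure and Applied Logic} 162, 2011. arXiv:1010.4111.
\bibitem[BCW94]{BCW} W. Buchholz, A. Cichon and A. Weiermann. A uniform approach to fundamental sequences and hierarchies. \emph{Mathematical Logic Quarterly} 40, 1994.
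\bibitem[Bek97]{Bek} L. D. Beklemishev. Induction rules, reflection principles, and provably recursive functions. \emph{Annals of Pure and Applied Logic} 85, 1997.
\bibitem[Buc97]{Buch} W. Buchholz. An intuitionistic fixed point theory. \emph{Archive for Mathematical Logic} 37, 1997.
\bibitem[Bur00]{Burr} W. Burr. Fragments of Heyting arithmetic. \emph{Journal of Symbolic Logic} 65, 2000.
\bibitem[BW87]{BW} W. Buchholz and S. Wainer. Provably computable functions and the fast growing hierarchy. In \emph{Logic and Combinatorics}, Contemporary Mathematics 65, 1987.
\bibitem[Can89]{Can} A. Cantini. Notes on formal theories of truth. \emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik} 35, 1989.
\bibitem[For26a]{F1} B. Ford. Computable quantification in Reflective Grounded Arithmetic. arXiv:2607.25533, 2026.
\bibitem[For26b]{F2} B. Ford. Internal reasoning and consistency in Reflective Grounded Arithmetic. arXiv preprint, 2026.
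\bibitem[HH06]{HH} V. Halbach and L. Horsten. Axiomatizing Kripke's theory of truth. \emph{Journal of Symbolic Logic} 71, 2006.
\bibitem[HP93]{HP} P. H\'ajek and P. Pudl\'ak. \emph{Metamathematics of First-Order Arithmetic}. Springer, 1993.
\bibitem[KL68]{KL} G. Kreisel and A. L\'evy. Reflection principles and their use for establishing the complexity of axiomatic systems. \emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik} 14, 1968.
\bibitem[Par72]{Par} C. Parsons. On $n$-quantifier induction. \emph{Journal of Symbolic Logic} 37, 1972.
\bibitem[Put00]{Put} H. Putnam. Nonstandard models and Kripke's proof of the G\"odel theorem. \emph{Notre Dame Journal of Formal Logic} 41, 2000.
\bibitem[Sch14]{Sch} S. Schmitz. Complexity bounds for ordinal-based termination. arXiv:1407.5896, 2014.
\bibitem[Tro73]{Tro} A. S. Troelstra, editor. \emph{Metamathematical Investigation of Intuitionistic Arithmetic and Analysis}. Springer, 1973.
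\bibitem[Weh97]{Weh} K. F. Wehmeier. Fragments of HA based on $\Sigma_1$-induction. \emph{Archive for Mathematical Logic} 37:37--49, 1997.
\end{thebibliography}

\end{document}
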